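# Dimension-Free Linear Convergence of Composite Functional Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite functional gradient learning builds a generator by repeatedly moving generated data along the gradient of a discriminator. Its existing theory bounds the change of the KL divergence in one step, up to two error terms, under hypotheses that must be assumed again at every step. This paper shows that both error terms disappear when the logistic discriminator is trained with the usual gradient penalty on real data, and that the hypotheses are needed only at the start. With a constant step size, the KL divergence then converges to zero geometrically, at a rate independent of the dimension. We also prove convergence from a Gaussian start with an unbounded log density ratio, and a nearly sharp bound on the effect of imperfect discriminators.

## 1. Introduction

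Let $p_*$ be the density of real data on $\mathbb R^r$, and let $Z$ be a random variable that is easy to sample. A generative adversarial method (Goodfellow et al., 2014) uses a discriminator to learn a generator $G$ such that $G(Z)$ is distributed approximately as $p_*$. The *composite functional gradient* method (CFG) of Johnson & Zhang (2018) grows the generator one layer at a time:
$$G_{t+1}(Z)=G_t(Z)+\eta_t\nabla D_t(G_t(Z)).\tag{1}$$
Here $D_t$ is a logistic discriminator between $p_*$ and the density $p_t$ of $G_t(Z)$. A related construction is due to Nitanda & Suzuki (2018).

Write $L(p)=\int p_*\ln(p_*/p)$. Applied to (1), the main theorem of Johnson and Zhang gives
$$L(p_{t+1})\le L(p_t)-\eta\int p_*\|\nabla D_t\|^2+c\eta^2+c\eta\epsilon .\tag{2}$$
It requires that $\ln(p_*/p_t)$ be bounded, that $D_t$ be within $\epsilon$ of it, and that $D_t$ have bounded first and second derivatives. If these conditions hold uniformly in $t$ with $\epsilon=\eta\asymp T^{-1/2}$, the squared gradient averaged over $T$ steps is $O(T^{-1/2})$. The analysis was later extended to other divergences (Johnson & Zhang, 2021).

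Whether the iteration preserves these conditions was left open. There is a real obstacle: $p_{t+1}$ involves the Hessian of $D_t$, so the ideal discriminator $\ln(p_*/p_t)$ loses two derivatives per step (see Xu & Li, 2024).

This paper removes the obstacle by training the discriminator with the gradient penalty on real data (Roth et al., 2017; Mescheder et al., 2018). We first show that (2) then holds with a *negative* term in place of $c\eta^2+c\eta\epsilon$. We next show that boundedness and smoothness persist for all $t$. The outcome is
$$L(p_T)\le(1-c)^T L(p_0)$$
with a constant step size and with $c>0$ independent of $r$. The target need not be log-concave. To our knowledge, this is the first dimension-free linear rate in KL divergence for an explicit, noise-free update along a discriminator gradient that makes no assumption on the iterates. Section 3.3 compares it with earlier rates.

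**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For an array-valued function $v$,
$$\|v\|_\infty=\sup_x\|v(x)\|_F,\qquad [v]_\alpha=\sup_{x\ne y}\frac{\|v(x)-v(y)\|_F}{\|x-y\|^\alpha},$$
where $\alpha\in(0,1)$ is fixed. Expectation and variance under $p_*$ are $E_*$ and $\mathrm{Var}_*$. We put $\ell(z)=\ln(1+e^z)$ and $\sigma=\ell'$. The Wasserstein distances are $W_1$ and $W_2$.

## 2. Theory

After stating the assumptions, we study a single update and then the full run of Algorithm 1.

> **Algorithm 1: CFG with a gradient penalty.**
> **Input:** initial generator $G_0$, penalty weight $\lambda>0$, step sizes $\eta_t$.
> For $t=0,\dots,T-1$:
> 1. $D_t\leftarrow\arg\min_D J_{p_t}(D)$, with $J$ as in (3).
> 2. $G_{t+1}(z)\leftarrow G_t(z)+\eta_t\nabla D_t(G_t(z))$.
>
> **Return** $G_T$.

### 2.1 Assumptions and definitions

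**A penalized discriminator.** For a generated distribution $p$, the training objective is
$$J_p(D)=E_*\,\ell(-D)+E_p\,\ell(D)+\frac\lambda2E_*\|\nabla D\|^2,\qquad D\in H^1(p_*).\tag{3}$$
Let $u=\ln(p_*/p)$ be the ideal discriminator, and define
$$\mathcal A=\Delta+(\nabla\ln p_*)^\top\nabla,\qquad H(u,D)=e^{-u}\sigma(D)-\sigma(-D).$$
We regard $\mathcal A$ as a self-adjoint operator on $L^2(p_*)$. The gradient of $J_p$ in that space is $H(u,D)-\lambda\mathcal AD$. We never assume that $D$ is close to $u$.

**Smooth and confining $p_*$.** The following is assumed throughout.

**Assumption 2.1.** We have $p_*=e^{-V}$ with $V\in C^\infty$, and there are $M,\kappa,R_0>0$ such that for all $x,y$,
$$\|\nabla^2V(x)\|\le M,\qquad\|\nabla^2V(x)-\nabla^2V(y)\|_F\le M\|x-y\|,$$
$$(\nabla V(x)-\nabla V(y))^\top(x-y)\ge\kappa\|x-y\|^2\quad\text{if }\|x-y\|\ge R_0 .$$

This implies a Poincaré inequality $\mathrm{Var}_*(v)\le C_PE_*\|\nabla v\|^2$, with $C_P$ depending only on $M,\kappa,R_0$ (Appendix A.1). Two examples follow.

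- *Tilted Gaussians.* Let $p_*\propto e^{-W(x)-\|x\|^2/2}$, where $W$ is smooth, bounded and Lipschitz, and satisfies the two Hessian bounds. Such a density can have many modes.
- *Gaussian mixtures.* Let $p_*$ be the law of $\xi+N(0,I)$ with $\|\xi\|\le\varrho$. Then $\nabla V(x)=x-E[\xi\mid x]$, $\nabla^2V=I-\mathrm{Cov}(\xi\mid x)$, and $-\nabla^3V$ is the conditional third central moment. One can take $M=1+\varrho^2+8\varrho^3$, $\kappa=1/2$ and $R_0=4\varrho$.

Below, $B$ is a bound on a log density ratio. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M,\kappa,R_0,B,\alpha$ and may change between occurrences. They never depend on $r$.

### 2.2 Analyzing one step

The first theorem is the counterpart of (2). It holds for every penalty weight and allows incomplete training of the discriminator. All theorems are proved in the Appendix.

**Theorem 2.1.** *Let $X$ have density $p$ with $|u|\le B$. Let $D$ be a $C^2$ function in the domain of $\mathcal A$ with $|D|\le B$, and put*
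$$\epsilon^2=E_*\big(H(u,D)-\lambda\mathcal AD\big)^2,\qquad K=2e^{2B},\qquad\Lambda=(B+1)(7+5MC_P).$$
*Suppose that $0<\eta\le\lambda/(8K\Lambda)$ and that, everywhere,*
$$\eta\|\nabla^2D\|\le\tfrac12,\qquad\eta\sqrt M\,\|\nabla D\|\le1,\qquad\eta\,\mathcal AD\le\tfrac12 .$$
*Then the density $p'$ of $X+\eta\nabla D(X)$ satisfies*
$$L(p')\le L(p)-\eta E_*\|\nabla D\|^2-\frac{\eta}{2K\lambda}E_*(D-u)^2+\frac{2K\eta}{\lambda}\epsilon^2,\tag{4}$$
*and consequently*
$$L(p')\le\Big(1-\frac{4\eta}{K(C_P+2K\lambda)}\Big)L(p)+\frac{2K\eta}\lambda\epsilon^2 .\tag{5}$$

For the minimizer of (3) we have $\epsilon=0$, and the conditions $|D|\le B$ and $\eta\mathcal AD\le1/2$ are automatic (Lemma A.1).

Inequality (4) keeps the full descent term of (2) and has no $\eta^2$ term. The distance between $D$ and the ideal discriminator, which is an error in (2), now adds to the descent. The only error left is the optimization error, and it enters squared.

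### 2.3 Analyzing the full run

To apply Theorem 2.1 repeatedly, we must control $u_t=\ln(p_*/p_t)$ and the derivatives of $D_t$ for all time. Our main theorem does this from conditions on $p_0$ alone.

**Theorem 2.2.** *Suppose that $|u_0|\le B$ and $\Gamma:=\ln(e+[u_0]_\alpha)<\infty$. There are $\lambda_0,c,C>0$, depending only on $M,\kappa,R_0,B,\alpha$, with the following property. Run Algorithm 1 with $\lambda\ge\lambda_0$ and $\eta_t=\theta\lambda$, where $0<\theta\le c/\Gamma^2$. Then for all $t\ge0$,*
$$|u_t|\le B+1,\qquad\|\nabla D_t\|_\infty+\|\nabla^2D_t\|_\infty\le b_t:=\frac{C\Gamma}{\lambda}e^{-c\theta t},\tag{6}$$
*and*
$$L(p_{t+1})\le(1-c\theta)\,L(p_t).$$

With the largest allowed step, $L(p_T)\le\varepsilon$ is therefore reached after
$$T=O\big(\Gamma^2\ln(1/\varepsilon)\big)$$
steps in every dimension. The bound $B$ need not be small, and the roughness of the initial ratio enters only through a logarithm. For example, the theorem covers every tilted Gaussian above, started from $G_0(Z)\sim N(0,I)$.

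By (6), the generators converge uniformly to a map $G_\infty$. Since $L(p_t)\to0$, the law of $G_\infty(Z)$ is exactly $p_*$, and
$$\sup_z\|G_T(z)-G_\infty(z)\|\le C\Gamma e^{-c\theta T}.\tag{7}$$

Like the KL theorem of Johnson and Zhang, Theorem 2.2 needs a two-sided bound on the density ratio. A one-sided bound and an arbitrary penalty weight still give a polynomial rate. Let $\chi^2(p)=\mathrm{Var}_*(p/p_*)$.

**Theorem 2.3.** *Let $\lambda>0$. Suppose that $p_0\le e^Bp_*$ and $[p_0/p_*]_\alpha<\infty$. There is $c>0$, depending only on $M,\kappa,R_0,B,\alpha,\lambda$, such that Algorithm 1 with $\eta_t=\eta_0/(t+1)$ and $0<\eta_0\le c/\ln(e+[p_0/p_*]_\alpha)$ satisfies*
$$\chi^2(p_T)\le T^{-c\eta_0}\chi^2(p_0)\qquad(T\ge1).$$

Here $p_0$ may vanish on open sets. For every $p_*$ in Assumption 2.1, any Gaussian with covariance $\varsigma^2I$ and $\varsigma^2<1/M$ is an admissible start, although $B$ may then grow with $r$. For the Gaussian mixtures above, take $p_0=N(E\xi,I)$. Jensen's inequality gives $B=\varrho^2/2$, and $u_0$ is $2\varrho$-Lipschitz, so the bound is again dimension-free.

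The quantity $\chi^2$ dominates the reverse KL and Jensen–Shannon divergences. It also controls the extended divergence in the appendix of Johnson & Zhang (2018), because $L_\beta\le\chi^2/(1-\beta)$ for $\beta<1$.

## 3. Algorithms with Approximate Discriminators

### 3.1 Discriminators with small excess loss

In practice a discriminator only approximately minimizes its loss, and generated data may have no density. The next result allows both.

Fix $p_0,\lambda,\eta=\theta\lambda$ and $b_t$ as in Theorem 2.2. Let $\mathcal F_t$ be the class of $C^1$ functions whose gradient is bounded by $b_t$ and is $b_t$-Lipschitz. In this section, constants may also depend on $\lambda,\theta,\Gamma$.

**Theorem 3.1.** *Let $0<\delta\le e^{-2}$, and let $\hat p_0$ be any distribution with $W_2^2(\hat p_0,p_0)\le\delta$. Let $\hat p_{t+1}$ be the image of $\hat p_t$ under $x\mapsto x+\eta\nabla\hat D_t(x)$, where*
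$$\hat D_t\in\mathcal F_t,\qquad J_{\hat p_t}(\hat D_t)\le\inf_{D\in\mathcal F_t}J_{\hat p_t}(D)+\delta .$$
*Then for all $T$,*
$$W_2^2(\hat p_T,p_*)\le Ce^{-cT}+C\delta\,(\ln(1/\delta))^{C}.$$

The dependence on $\delta$ is sharp up to the logarithmic factor. To see this, take $\hat p_0=p_0=(1+\sqrt\delta\,\psi)p_*$, with a fixed nonzero bounded Lipschitz function $\psi$ of mean zero. The zero discriminator has excess loss $O(\delta)$ and never moves the data, while $W_2\ge W_1\ge\sqrt\delta\,E_*\psi^2/\mathrm{Lip}(\psi)$.

### 3.2 Finite samples

Suppose that we have $n$ real examples and $m$ initial generated examples, with empirical laws $\pi_n$ and $\pi'_m$. As in the original CFG algorithm, reuse them at every step, and let $\hat D_t$ minimize the empirical version of (3) over $\mathcal F_t$.

The composition $S_t$ of the first $t$ learned updates has Lipschitz constant at most $\prod_s(1+\eta b_s)\le C$. Hence $\ell(-D)+\frac\lambda2\|\nabla D\|^2$ and $\ell(D\circ S_t)$ are $C$-Lipschitz for every $D\in\mathcal F_t$. By Kantorovich duality, Theorem 3.1 applies with
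$$\delta=C\big(W_1(\pi_n,p_*)+W_1(\pi'_m,p_0)\big)$$
as soon as this is at most $e^{-2}$.

Thus, for i.i.d. samples, the law of the learned generator on fresh inputs converges to $p_*$ almost surely as $n,m,T\to\infty$, at any relative speeds. This sample bound depends on $r$ through the two $W_1$ distances.

### 3.3 Relation to other methods

**Continuous time.** Huang & Zhang (2023) prove convergence of the flow driven by the ideal discriminator. Boufadène & Vialard (2023) and Chizat et al. (2026) prove exponential convergence of the Coulomb discrepancy flow on closed manifolds and on the torus, respectively. These two works are the closest to our proof. We borrow from that setting the combination of a maximum principle with propagation of Hölder regularity. Our problem differs in having discrete steps, a nonlinear discriminator equation and an unbounded domain, and our constants must not depend on $r$.

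**Implicit steps.** Linear rates are known for proximal schemes in Wasserstein space (Cheng et al., 2023; Lascu et al., 2024). Each step of such a scheme solves an optimization problem over distributions or transport maps. A step of Algorithm 1 solves a convex logistic regression.

**Explicit steps.** Chen et al. (2025) analyze a regularized kernel discriminator under regularity conditions on the iterates. With a fixed step size, their KL bound decays geometrically down to a positive floor. Sobolev descent (Mroueh et al., 2019) uses a gradient penalty, and Tian et al. (2026) give global guarantees for it in the weaker maximum mean discrepancy, without isoperimetric assumptions. Gradient penalties were added to CFG itself by Wan et al. (2025). Our contribution is therefore the convergence theory, not the use of a penalty.

## 4. Conclusion

With a gradient penalty, the one-step inequality for CFG becomes a contraction whose hypotheses the algorithm preserves. A generator of depth $O(\ln(1/\varepsilon))$ then reaches KL divergence $\varepsilon$ in any dimension.

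The result has limits. Assumption 2.1 involves more derivatives of $p_*$ than the original one-step theorem and adds confinement. We treat only the unscaled update (1), which is the one used in the original experiments. The constants grow very quickly with $B$ and $MR_0^2$, and we do not count the cost of fitting a discriminator. We have not proved a linear rate for the full run when $\lambda$ is small or the ratio is bounded on one side only.

# Appendix

## A. Proofs of the theorems

We collect the standard facts that we use, prove three lemmas, and then prove the theorems in order.

**Notation.** For a single step, put
$$\theta=\eta/\lambda,\qquad\phi=\lambda D,\qquad h=\mathcal A\phi,\qquad F(x)=x+\theta\nabla\phi(x),\qquad f=p/p_*=e^{-u},$$
and $N=\|\nabla\phi\|_\infty+\|\nabla^2\phi\|_\infty$. Primes mark quantities after the step. For $R\ge1$, define
$$\omega_R(v)=\sup_{x,y}\frac{|v(x)-v(y)|}{R+\|x-y\|},\qquad\omega=\omega_1 .$$
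We use the elementary bounds
$$\omega(v)\le\min\{R\,\omega_R(v),\ 2\|v\|_\infty,\ [v]_\alpha\},\qquad[v]_\alpha\le2\|v\|_\infty+\mathrm{Lip}(v).$$

### A.1 Facts about the diffusion semigroup

Let $P_s=e^{s\mathcal A}$ be the semigroup of the diffusion $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dW_s$. For bounded Borel $v$, the function $P_sv(x)$ is smooth in $(s,x)$ for $s>0$.

**(F1)** Under Assumption 2.1, the $W_1$ contraction theorem of Eberle (2016) gives
$$\mathrm{Lip}(P_sv)\le Ce^{-cs}\,\mathrm{Lip}(v),$$
with $c,C$ depending only on $M,\kappa,R_0$. For Lipschitz $v$ it follows that $\mathrm{Var}_*(P_sv)=O(e^{-2cs})$. Such functions are dense in $L^2(p_*)$, so the spectral theorem gives the Poincaré inequality with $C_P=1/c$.

**(F2)** Since $\nabla^2V\succeq-MI$, we have (Bakry et al., 2014, Sections 3.2 and 4.7)
$$\|\nabla P_sv\|^2\le e^{2Ms}P_s\|\nabla v\|^2,\qquad\|\nabla P_sv\|^2\le\frac{M}{1-e^{-2Ms}}P_s(v^2).$$

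**(F3)** The space $C_c^\infty$ is a core for $\mathcal A$ (ibid., Section 3.2). On it, integration by parts gives
$$E_*(\mathcal Av)^2=E_*\|\nabla^2v\|_F^2+E_*\nabla v^\top\nabla^2V\,\nabla v .$$
Together with the spectral gap, this shows that on the domain of $\mathcal A$,
$$E_*\|\nabla v\|^2\le C_PE_*(\mathcal Av)^2,\qquad E_*\|\nabla^2v\|_F^2\le(1+MC_P)E_*(\mathcal Av)^2 .$$

**(F4)** The Poincaré inequality implies that for every 1-Lipschitz $v$, the event $|v-E_*v|>z$ has $p_*$-probability at most $Ce^{-cz}$ (ibid., Section 4.4).

### A.2 Three lemmas

**Lemma A.1.** *If $f$ is bounded, then $J_p$ has a unique minimizer $D$. It lies in the domain of $\mathcal A$, and*
$$\inf u\le D\le\sup u,\qquad\lambda\mathcal AD=H(u,D),$$
*where $u=+\infty$ on $\{p=0\}$. Moreover, on the square $|u|,|D|\le B$, with $K=2e^{2B}$,*
$$|H|\le K,\qquad\tfrac1K\le-\partial_uH\le K,\qquad0\le\partial_DH\le K,\qquad H=k\,(D-u)\ \text{ for some }k\in[\tfrac1K,K].\tag{8}$$

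*Proof.* The functional $J_p$ is continuous and strictly convex on $H^1(p_*)$. On a sublevel set, $\nabla D$ is bounded in $L^2(p_*)$, and hence so is $D-E_*D$. Since $\ell$ is 1-Lipschitz and $f$ is bounded, $\ell(E_*D)+\ell(-E_*D)$ is bounded there too. Thus $J_p$ is coercive and has a unique minimizer.

The pointwise loss $z\mapsto\ell(-z)+e^{-u}\ell(z)$ decreases for $z<u$ and increases for $z>u$. Truncating $D$ to $[\inf u,\sup u]$ therefore increases neither the loss nor the penalty, which gives the bounds on $D$.

The first-order condition is $\lambda E_*\nabla D^\top\nabla v=-E_*[Hv]$ for all $v\in H^1(p_*)$. Since $H$ is bounded, this is the stated equation.

Finally, (8) follows from $-\partial_uH=e^{-u}\sigma(D)$, $\partial_DH=(1+e^{-u})\sigma'(D)$ and $H(D,D)=0$. ∎

The next lemma is a Schauder estimate. Its proof follows the semigroup method of Da Prato & Lunardi (1995); see Cerrai & Lunardi (2019) for the Gaussian case in infinite dimension. We need the Frobenius norm, since it controls the Jacobian determinant without a factor of $r$. Part (b) is a logarithmic estimate of the kind used by Beale et al. (1984).

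**Lemma A.2.** *Let $\phi$ be in the domain of $\mathcal A$, with $h=\mathcal A\phi$ bounded. Then $\phi$ has a $C^1$ version, and*

(a) $\|\nabla\phi\|_\infty\le C_0\,\omega(h)$, *where $C_0\ge1$ depends only on $M,\kappa,R_0$.*

*If also $[h]_\alpha<\infty$, then $\phi\in C^2$, and*

(b) $N\le C\big(\zeta^\alpha[h]_\alpha+\omega(h)\ln(e/\zeta)\big)$ *for all $\zeta\in(0,1]$;*

(c) $N+[\nabla^2\phi]_\alpha\le C[h]_\alpha$.

*Proof.* Let $0<s\le1$, and let $v$ be bounded and array-valued. Summing (F2) over components gives
$$\|\nabla P_sv\|_\infty\le Cs^{-1/2}\|v\|_\infty,\qquad\|\nabla P_sv\|_\infty\le C\|\nabla v\|_\infty,\tag{9}$$
the second bound for $v\in C^1$ with bounded gradient.

For such $v$, put $v_s=P_sv$. Each component satisfies $\partial_s\nabla v_s=\mathcal A\nabla v_s-\nabla^2V\,\nabla v_s$. Apply Itô's formula to $\nabla v_{s-\tau}(X_\tau)$ for $0\le\tau\le s/2$. The resulting local martingale is bounded by (9), so
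$$\nabla v_s=P_{s/2}\nabla v_{s/2}-\int_{s/2}^sP_{s-\tau}(\nabla^2V\,\nabla v_\tau)\,d\tau .\tag{10}$$
Differentiating once and using (9), we obtain
$$\|\nabla^2P_sv\|_\infty\le Cs^{-1/2}\|\nabla v\|_\infty .\tag{11}$$

Now let $v$ be scalar. Assumption 2.1 and the symmetry of $\nabla^3V$ give
$$\|\nabla(\nabla^2V\,\nabla v_\tau)\|_F\le M\|\nabla v_\tau\|+M\|\nabla^2v_\tau\|_F .$$
Differentiate (10) twice, and apply (11) to the vector fields $\nabla v_{s/2}$ and $\nabla^2V\,\nabla v_\tau$. This yields
$$\|\nabla^3P_sv\|_\infty\le Cs^{-1}\|\nabla v\|_\infty .\tag{12}$$

Suppose that $|h(x)-h(y)|\le a+b\|x-y\|$ for all $x,y$. The function $h_1(x)=\inf_y\{h(y)+b\|x-y\|\}$ is $b$-Lipschitz, and $0\le h-h_1\le a$. By (F1) and (9),
$$\|\nabla P_{s/2}h\|_\infty\le C(as^{-1/2}+b).$$
Apply (9), (11) and (12) to $v=P_{s/2}h$. For $s\ge1$, write instead $P_s=P_{1/2}P_{s-1}P_{1/2}$ and use (F1) on the middle factor. For $k=1,2,3$ we get
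$$\|\nabla^kP_sh\|_\infty\le\begin{cases}Cs^{-k/2}(a+b\sqrt s),&s\le1,\\ Ce^{-cs}(a+b),&s\ge1.\end{cases}$$
We may choose $a=b=\omega(h)$, or $(a,b)=[h]_\alpha(s^{\alpha/2},s^{(\alpha-1)/2})$. Therefore
$$\|\nabla^kP_sh\|_\infty\le\begin{cases}Cs^{-k/2}\min\{\omega(h),\,s^{\alpha/2}[h]_\alpha\},&s\le1,\\ Ce^{-cs}\omega(h),&s\ge1.\end{cases}\tag{13}$$

By the spectral gap, $\phi=E_*\phi-\int_0^\infty P_sh\,ds$ in $L^2(p_*)$. By (13), the integral of the gradients converges uniformly, which proves (a). If $[h]_\alpha<\infty$, so does the integral of the Hessians, and splitting it at $s=\zeta^2$ proves (b).

Taking $\zeta=1$ gives $N\le C[h]_\alpha$. This also bounds the Hölder quotient of $\nabla^2\phi$ at distances at least 1. For $z=\|x-y\|<1$, split the integral at $s=z^2$:
$$\|\nabla^2\phi(x)-\nabla^2\phi(y)\|_F\le C[h]_\alpha\Big(\int_0^{z^2}s^{\alpha/2-1}ds+z\int_{z^2}^1s^{(\alpha-3)/2}ds+z\Big)\le C[h]_\alpha z^\alpha .$$
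This proves (c). ∎

The last lemma expands the Jacobian relative to $p_*$, as in the Gaussian formula of Ramer (1974).

**Lemma A.3.** *Let $\phi\in C^2$ be in the domain of $\mathcal A$, with $\theta\|\nabla^2\phi\|\le1/2$ everywhere. Then $F$ is a $C^1$ diffeomorphism. Define $j$ and $\rho$ by*
$$j=\ln\frac{(p_*\circ F)\det\nabla F}{p_*}=\theta h+\rho .$$
*Then $f'\circ F=fe^{-j}$, and $E_*v=E_*[e^j\,v\circ F]$ for integrable $v$. Moreover,*
$$\rho\le\tfrac M2\theta^2\|\nabla\phi\|^2,\qquad E_*|\rho|\le(1+\tfrac32MC_P)\,\theta^2E_*h^2 .\tag{14}$$
*If $h$ is bounded and $[h]_\alpha<\infty$, then also*
$$\|\rho\|_\infty\le C\theta^2N^2,\qquad[\rho]_\alpha\le C\theta^2N[h]_\alpha .\tag{15}$$

*Proof.* The map $\theta\nabla\phi$ is a contraction, so $F$ is a diffeomorphism with $\det\nabla F>0$. The two identities are the change of variables formula.

Since $h=\Delta\phi-\nabla V^\top\nabla\phi$, Taylor's formula gives $\rho=\rho_1+\Psi(\theta\nabla^2\phi)$, where
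$$\rho_1=-\theta^2\int_0^1(1-s)\,\nabla\phi^\top\nabla^2V(x+s\theta\nabla\phi)\,\nabla\phi\,ds,\qquad\Psi(S)=\ln\det(I+S)-\operatorname{tr}S .$$
We have $|\rho_1|\le\frac M2\theta^2\|\nabla\phi\|^2$. For symmetric $S$ with $\|S\|\le1/2$, diagonalization gives
$$-\|S\|_F^2\le\Psi(S)\le0,\qquad\|\nabla\Psi(S)\|_F=\|(I+S)^{-1}-I\|_F\le2\|S\|_F .$$
Together with (F3), these bounds prove (14) and the first part of (15).

They also give $[\Psi(\theta\nabla^2\phi)]_\alpha\le2\theta^2N[\nabla^2\phi]_\alpha$. Both the supremum norm and the Lipschitz constant of $\rho_1$ are at most $C\theta^2N^2$. Lemma A.2(c) completes the proof. ∎

### A.3 Proof of Theorem 2.1

The step size conditions and (14) give $j\le1$. By Lemma A.3, $u'\circ F=u+j$, $E_*e^j=1$ and $L(p')=E_*[e^j(u+j)]$. Hence
$$L(p')-L(p)=E_*[uj]+E_*[u(e^j-1-j)]+E_*[je^j-e^j+1].$$
For $j\le1$, both $e^j-1-j$ and $je^j-e^j+1$ lie between $0$ and $\min(j^2,|j|)$. Distinguishing the cases $|\rho|\le|\theta h|$ and $|\rho|>|\theta h|$, we find
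$$\min(j^2,|j|)\le4\theta^2h^2+2|\rho|.\tag{16}$$
With (14), this gives
$$L(p')-L(p)\le\theta E_*[uh]+(B+1)E_*\big[4\theta^2h^2+3|\rho|\big]\le\theta E_*[uh]+\Lambda\theta^2E_*h^2 .\tag{17}$$

Put $w=D-u$ and $H=H(u,D)$. By (8),
$$Hw\ge w^2/K,\qquad H^2\le K\,Hw .$$
We now split $u=D-w$ and integrate by parts. (An analogous entropy computation is used for Brinkman's law by David et al., 2024.) This gives
$$\theta E_*[uh]=-\eta E_*\|\nabla D\|^2-\theta E_*[Hw]-\theta E_*[(h-H)w].$$
The last term is controlled by
$$|E_*[(h-H)w]|\le K\epsilon^2+\frac{E_*w^2}{4K}\le K\epsilon^2+\tfrac14E_*[Hw].$$
Since $\Lambda\theta\le1/(8K)$, we also have
$$\Lambda\theta^2E_*h^2\le\frac{\theta}{8K}\big(2KE_*[Hw]+2\epsilon^2\big).$$
Substitution in (17) yields
$$L(p')-L(p)\le-\eta E_*\|\nabla D\|^2-\frac\theta2E_*[Hw]+2K\theta\epsilon^2,$$
which implies (4).

For (5), let $z=u-E_*u$. Then $|z|\le2B$ and $E_*e^{-z}=e^{L(p)}$, so
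$$L(p)\le E_*[e^{-z}-1+z]\le\tfrac K4\mathrm{Var}_*(u).$$
The Poincaré and Cauchy–Schwarz inequalities give
$$\mathrm{Var}_*(u)\le\Big(\sqrt{C_PE_*\|\nabla D\|^2}+\sqrt{E_*w^2}\Big)^2\le(C_P+2K\lambda)\Big(E_*\|\nabla D\|^2+\frac{E_*w^2}{2K\lambda}\Big).$$
Combining these two bounds with (4) proves (5). ∎

### A.4 Proof of Theorem 2.2

On an unbounded domain we cannot rely on decay of $\|u_t\|_\infty$. We show instead that the weaker quantity $\omega_R(u_t)$ decays when $R$ is large. By Lemma A.2(b), this suffices to make the Hessians summable.

Set
$$K=2e^{2(B+1)},\qquad C_1=2KC_0,\qquad R=8KC_1,\qquad\lambda_0=4K^2C_1R,\qquad A_*=K^2(2B+3).$$
Consider a step with $|u|\le B+1$ and $[u]_\alpha<\infty$, and put
$$A=\max\{A_*,[u]_\alpha\},\qquad\gamma=\ln A\ge1 .$$

**Step 1: the discriminator.** By Lemma A.1, $|D|\le B+1$, $h=H(u,D)$, and (8) holds with the present $K$. Lemma A.2(a) gives both
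$$\|\nabla\phi\|_\infty\le C_1\qquad\text{and}\qquad\|\nabla\phi\|_\infty\le C_0K\big(\omega(u)+\|\nabla\phi\|_\infty/\lambda\big).$$
Since $\lambda\ge C_1$, the second bound implies $\|\nabla\phi\|_\infty\le C_1R\,\omega_R(u)$. Since $\lambda\ge\lambda_0$, it follows that
$$K\|\nabla D\|_\infty\le\frac{\omega_R(u)}{4K},\qquad[D]_\alpha\le2B+3 .\tag{18}$$
By (8), we then have $\omega(h)\le C\omega_R(u)$ and $[h]_\alpha\le CA$.

Suppose that $\omega_R(u)\le(2B+1)\nu$ for some $\nu\in(0,1]$. Lemma A.2(b) with $\zeta^\alpha=\nu/A$ gives
$$N\le C\nu\big(\gamma+\ln(1/\nu)\big)\le C\sqrt\nu\,\gamma .\tag{19}$$

**Step 2: the new log ratio.** Assume that $\theta K\le1$ and $\theta N\le1/2$. By Lemma A.3,
$$u'\circ F=u+\theta H(u,D)+\rho .$$
By (8), $u+\theta H(u,D)$ is a convex combination of $u$ and $D$, and $\|D\|_\infty\le\|u\|_\infty$. Using (15) and (19), we get
$$\|u'\|_\infty\le\|u\|_\infty+C\theta^2\nu\gamma^2 .\tag{20}$$
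The derivative bounds in (8) also give
$$|u'(F(x))-u'(F(y))|\le\Big(1-\frac\theta K\Big)|u(x)-u(y)|+\theta K|D(x)-D(y)|+|\rho(x)-\rho(y)| .\tag{21}$$
We use (21) in two ways.

First, $F$ moves each point by at most $\theta C_1$. By the choice of $R$,
$$R+\|F(x)-F(y)\|\ge\Big(1-\frac\theta{4K}\Big)(R+\|x-y\|).$$
Combining this with (21), (18) and (15),
$$\omega_R(u')\le\frac{1-3\theta/(4K)}{1-\theta/(4K)}\,\omega_R(u)+C\theta^2N^2\le\Big(1-\frac\theta{2K}\Big)\omega_R(u)+C\theta^2\nu\gamma^2 .\tag{22}$$

Second, $\|F(x)-F(y)\|\ge(1-\theta N)\|x-y\|$. Also $K[D]_\alpha\le A/K$ by (18), and $[\rho]_\alpha\le C\theta NA$ by (15). Thus (21) gives $A'\le(1+C\theta N)A$. Taking logarithms and using (19),
$$\gamma'\le(1+C\theta\sqrt\nu)\,\gamma .\tag{23}$$

**Step 3: induction.** Let $C_2$ be a constant valid in (19), (20), (22) and (23). Define
$$\nu_t=\Big(1-\frac\theta{4K}\Big)^t,\qquad\bar\gamma=\gamma_0e^{8KC_2}\le C\Gamma .$$
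Then $\theta\sum_t\nu_t\le4K$ and $\theta\sum_t\sqrt{\nu_t}\le8K$. Choose $c$ in the theorem so small that $\theta\le c/\Gamma^2$ implies
$$4KC_2\theta\bar\gamma^2\le1,\qquad(2+\sqrt M)\,C_2\theta\bar\gamma\le1,\qquad8K\Lambda\theta\le1,$$
where $\Lambda$ is computed with $B+1$ in place of $B$. We claim that for all $t$,
$$\|u_t\|_\infty\le B+1,\qquad\omega_R(u_t)\le(2B+1)\nu_t,\qquad\gamma_t\le\bar\gamma .$$

The claim holds at $t=0$. Suppose that it holds up to time $t$. Then (19) gives $\theta N_s\le1/2$ for all $s\le t$, so Step 2 applies to these steps.

- Summing (20) gives $\|u_{t+1}\|_\infty\le B+4KC_2\theta\bar\gamma^2\le B+1$.
- The last term of (22) is at most $\theta\nu_t/(4K)$, so $\omega_R(u_{t+1})\le(2B+1)\nu_{t+1}$.
- Multiplying the inequalities (23) gives $\gamma_{t+1}\le\gamma_0e^{8KC_2}=\bar\gamma$.

This proves the claim, and (19) now gives (6).

Every step therefore satisfies the hypotheses of Theorem 2.1 with bound $B+1$ and $\epsilon=0$. Since $\lambda\ge1$, (5) gives
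$$L(p_{t+1})\le\Big(1-\frac{4\theta}{K(C_P+2K)}\Big)L(p_t).\qquad∎$$

### A.5 Proof of Theorem 2.3

In this proof, constants may depend on $\lambda$. Consider a step with $\bar f:=\sup f\le e^{B+1}$, and put
$$A=e+[f]_\alpha,\qquad\gamma=\ln A,\qquad q=e^{-D}.$$
By Lemma A.1, $q\le\bar f$ and
$$h=f\sigma(D)-\sigma(-D)=\frac{f-q}{1+q}.$$

**Regularity.** The function $h$ is bounded, so $\|\nabla D\|_\infty\le C$ by Lemma A.2(a). Hence $[h]_\alpha\le CA$, and Lemma A.2(b) with $\zeta^\alpha=1/A$ gives $N\le C\gamma$.

Suppose that $\theta\gamma$ is below a small constant. Then Lemma A.3 applies and gives $\|j\|_\infty\le C\theta\gamma\le1$ and $[j]_\alpha\le C\theta A$. From $f'\circ F=fe^{-j}$,
$$[f']_\alpha\le(1-\theta N)^{-1}\big(e^{\|j\|_\infty}[f]_\alpha+C[j]_\alpha\big).$$
Thus $A'\le(1+C\theta\gamma)A$, and so $\gamma'\le(1+C\theta)\gamma$.

Next, $-h\le\bar f-f$, and $z\mapsto ze^{\theta(\bar f-z)}$ is increasing on $[0,\bar f]$ when $\theta\bar f\le1$. Therefore $fe^{-\theta h}\le\bar f$, and (15) gives
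$$\sup f'\le\bar f\exp(C\theta^2\gamma^2).$$

Now take $\theta_t=\theta_0/(t+1)$, with $\theta_0\gamma_0$ below a small constant. As long as the preceding estimates apply, they give
$$\gamma_t\le2\gamma_0(t+1)^{1/4},\qquad\sum_{s\le t}\theta_s^2\gamma_s^2\le C\theta_0^2\gamma_0^2 .$$
These bounds keep $\theta_t\gamma_t$ small and keep $\sup f_{t+1}\le e^{B+1}$. By induction, the estimates apply at every step.

**Descent.** By Lemma A.3, $E_*f'^2=E_*[f^2e^{-j}]$. Using $|j|\le1$, (14) and (16),
$$\chi^2(p')-\chi^2(p)\le-\theta\mathcal I+C\theta^2E_*h^2,\qquad\mathcal I:=E_*[f^2h].$$
Integration by parts gives $E_*[q^2h]=2\lambda E_*\|\nabla q\|^2$. Hence
$$\mathcal I=2\lambda E_*\|\nabla q\|^2+E_*\frac{(f+q)(f-q)^2}{1+q}\ge c\,\mathrm{Var}_*(q)+c\,E_*[q(f-q)^2].$$
Since $E_*h=0$, the mean $\bar q=E_*q$ satisfies
$$\bar q\ge E_*\frac q{1+q}=E_*\frac f{1+q}\ge c .$$
Split according to whether $q\ge\bar q/2$, and use Chebyshev's inequality on the complement:
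$$E_*(f-q)^2\le\frac2{\bar q}E_*[q(f-q)^2]+\frac{4\bar f^2}{\bar q^2}\mathrm{Var}_*(q)\le C\mathcal I .$$
It follows that $E_*h^2\le C\mathcal I$ and $\chi^2(p)\le2E_*(f-q)^2+2\mathrm{Var}_*(q)\le C\mathcal I$. For small $\theta$ we conclude that
$$\chi^2(p')\le(1-c\theta)\chi^2(p).$$
Multiplying over $t<T$ and using $\sum_{t<T}1/(t+1)\ge\ln T$ proves the theorem. ∎

### A.6 Proof of Theorem 3.1

Couple $X_0\sim p_0$ and $\hat X_0\sim\hat p_0$ optimally. Move $X_t$ with the exact discriminators $D_t$ of Theorem 2.2, and move $\hat X_t$ with $\hat D_t$. Put
$$Y_t=\hat X_t-X_t,\qquad d_t^2=E\|Y_t\|^2,\qquad l=\ln(1/\delta),\qquad\mu_t=\min(1,b_tl).$$
Note that $b_t\le C\mu_t$. With $K$ as in Section A.4, we also have $p_t\le Kp_*$ and $\eta K\le\lambda$. Fix $t$ and drop the index.

**The exact discriminator is small on most of the space.** Let $\bar D=E_*D$. The identity $E_*h=0$ reads $E_p\sigma(D)=E_*\sigma(-D)$. Therefore
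$$|\sigma(\bar D)-\sigma(-\bar D)|\le CE_*|D-\bar D|\le Cb .$$
Since $|\bar D|\le B+1$, this gives $|\bar D|\le Cb$. By (F4),
$$|\sigma(D)-\tfrac12|\le C\mu\quad\text{outside a set of $p_*$-probability at most }\delta .\tag{24}$$

**Comparing the two discriminators.** Put
$$\xi=\hat D-D,\qquad S^2=E_*\|\nabla\xi\|^2,\qquad Q^2=E_*\min(\xi^2,1),\qquad\psi=\ell(\hat D)-\ell(D).$$
The first variation of $J_p$ vanishes at $D$, and $\ell''\ge c$ on $[-B-2,B+2]$. By convexity,
$$J_p(\hat D)-J_p(D)\ge\tfrac\lambda2S^2+cQ^2 .$$
On the other hand, $D\in\mathcal F_t$ by (6), and $\nabla\psi$ is $Cb$-Lipschitz. Hence
$$J_p(\hat D)-J_p(D)\le\delta+E\psi(X)-E\psi(\hat X)\le\delta-E[Y^\top\nabla\psi(X)]+Cb\,d^2 .$$
Now write
$$\nabla\psi-\tfrac12\nabla\xi=\big(\sigma(D)-\tfrac12\big)\nabla\xi+\big(\sigma(\hat D)-\sigma(D)\big)\nabla\hat D .$$
By (24) and $\|\nabla\xi\|\le2b$, the $L^2(p)$ norm of this expression is at most $C\mu(S+Q+\sqrt\delta)$. Combining the two bounds on $J_p(\hat D)-J_p(D)$ and applying Young's inequality, we obtain
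$$\tfrac12E[Y^\top\nabla\xi(X)]+\tfrac\lambda4S^2\le C\delta+C\mu d^2 .\tag{25}$$

**Accumulating the error.** We have $\eta^2E_p\|\nabla\xi\|^2\le\eta\lambda S^2$. Multiplying (25) by $4\eta$ therefore gives
$$E\|Y+\eta\nabla\xi(X)\|^2\le(1+C\mu)d^2+C\delta .$$
The next difference is
$$Y'=Y+\eta\nabla\xi(X)+\eta\big(\nabla\hat D(\hat X)-\nabla\hat D(X)\big),$$
and its last term has $L^2$ norm at most $C\mu d$. Using $(a_1+a_2)^2\le(1+\mu)a_1^2+(1+1/\mu)a_2^2$, we get
$$d_{t+1}^2\le(1+C\mu_t)\,d_t^2+C\delta .$$
Since $b_t$ decays geometrically and $l\ge2$, we have $\sum_t\mu_t\le C\ln l$. Together with $d_0^2\le\delta$, this gives
$$d_T^2\le C\,l^C(T+1)\,\delta .$$

Choose $T_0=\lceil Cl\rceil$ so that $2\eta\sum_{t\ge T_0}b_t\le\sqrt\delta$. For $T>T_0$ we then have $d_T\le d_{T_0}+\sqrt\delta$. Hence $d_T^2\le C\,l^C\delta$ for all $T$.

Finally, $W_2(\hat p_T,p_*)\le d_T+W_2(p_T,p_*)$, and (7) bounds the second term. ∎
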